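# Protecting pairs and groups: privacy–utility trade-offs in the hypergraph β-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph, hiding an edge hides a relationship. In a hypergraph it does not, because two people may share many hyperedges. We study estimation in the $r$-uniform hypergraph $\beta$-model when all hyperedges containing a given set of $k$ nodes must be hidden together, where $2\le k<r$. Three different minimax rates appear. Privacy adds $\varepsilon^{-2}n^{-(2k-2)}$ to the mean squared error if only the degrees are used, although they are sufficient. It adds $\varepsilon^{-2}n^{-(r+k-3)}$ under pure local privacy, however many rounds of interaction are allowed. It adds $\varepsilon^{-2}n^{-(r+k-2)}$ under central privacy or approximate local privacy. The first rate is sharp up to constants and the other two up to logarithmic factors.

## 1. Introduction

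Higher-order networks record interactions among groups, such as the recipients of an email or the participants in a meeting. Edge differential privacy conceals one such interaction. Often, however, the sensitive fact is a relationship: how often two people meet, and in whose company. In an $r$-uniform hypergraph on $n$ nodes, a pair can belong to order $n^{r-2}$ hyperedges. A guarantee for one hyperedge then says little about the pair.

Node privacy would protect the pair, but it also rules out estimating node-specific parameters. Hypergraphs have a scale of protection between these extremes that is absent in graphs. We determine the statistical cost of each level of that scale.

### 1.1 Statistical model and problem formulation

Let $\mathcal E=\binom{[n]}r$, and write $u(e)=\sum_{i\in e}u_i$ for $u\in\mathbb R^n$. In the hypergraph $\beta$-model (Stasi et al., 2014), the array $A\in\{0,1\}^{\mathcal E}$ has independent entries with means
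$$p_e(\beta)=\frac{e^{\beta(e)}}{1+e^{\beta(e)}},\qquad \beta\in\Theta:=[-M,M]^n .$$
The degrees $d_i=\sum_{e\ni i}A_e$ are sufficient for $\beta$. Without privacy, the minimax mean squared error per coordinate has order $n^{-(r-1)}$ (Nandy and Bhattacharya, 2024).

Mandal and Nandy (2026) study private estimation from the degrees when single hyperedges are protected. We ask:

1. How accurately can $\beta$ be estimated when everything that $k$ given people do together is protected?
2. Is anything lost by reducing the data to degrees, or by doing without a trusted curator?

### 1.2 Privacy Framework

For $S\subset[n]$, let $\mathcal E_S=\{e\in\mathcal E:e\supset S\}$. Two hypergraphs are *neighbors* if they agree outside $\mathcal E_S$ for some $k$-set $S$.

**Definition 1.1.** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-private at level $k$* if
$$\mathbb P[\mathcal M(A)\in\mathcal B]\le e^\varepsilon\,\mathbb P[\mathcal M(A')\in\mathcal B]+\delta$$
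for all neighbors $A,A'$ and all events $\mathcal B$. Privacy is *pure* if $\delta=0$.

Level $r$ is edge privacy, level $1$ is node privacy, and level $2$ protects pairs. We compare three classes of private mechanisms.

1. **Central.** The mechanism sees $A$.
2. **Degree-based.** The mechanism sees only the vector $d$.
3. **Local.** Node $j$ sees the entries $A_e$ with $e\ni j$. At each of finitely many steps, a node chosen from the public history publishes a randomized message, based on its view and that history. The transcript must be private. It must remain private if any set of nodes instead sends messages by a rule that ignores the data.

The last requirement says that a node's protection does not depend on the cooperation of others. For one round of independent messages it is automatic, by post-processing. It also holds for adaptive compositions of private rounds.

### 1.3 Major Contributions

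Fix $2\le k<r$. Suppose $\varepsilon\le1$ and $\varepsilon n^{k-1}$ exceeds a suitable power of $\log n$. Let $\delta\le\varepsilon/100$ be zero or polynomially small. The minimax risk is then $n^{-(r-1)}$ plus the following term.

| Mechanisms | Cost of privacy | For pairs | Gap between our bounds |
|---|---|---|---|
| Degree-based | $\varepsilon^{-2}n^{-(2k-2)}$ | $\varepsilon^{-2}n^{-2}$ | constant |
| Local, $\delta=0$ | $\varepsilon^{-2}n^{-(r+k-3)}$ | $\varepsilon^{-2}n^{-(r-1)}$ | $\log n$; constant if $k=r-1$ |
| Local, $\delta>0$ | $\varepsilon^{-2}n^{-(r+k-2)}$ | $\varepsilon^{-2}n^{-r}$ | $\log n\cdot\log(n/\delta)$ |
| Central, $\delta\ge0$ | $\varepsilon^{-2}n^{-(r+k-2)}$ | $\varepsilon^{-2}n^{-r}$ | $\log n$ |

1. **Relationships can be protected at no cost in rate.** A curator can protect all pairs and keep the non-private rate for $\varepsilon$ as small as $\sqrt{(\log n)/n}$.
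2. **The sufficient statistic loses a polynomial factor.** Reduction to degrees multiplies the cost of privacy by $n^{r-k}$. For pairs and $r\ge4$, this changes the rate even at $\varepsilon=1$.
3. **Pure local privacy loses a factor $n$.** The lower bound allows arbitrary interaction and is our main technical result. A polynomially small $\delta$ removes the loss.

### 1.4 Related Work

Likelihood theory for the $\beta$-model was developed by Chatterjee et al. (2011) for graphs and by Nandy and Bhattacharya (2024) for hypergraphs. Edge-private estimation was studied by Karwa and Slavković (2016), Chang et al. (2024), and Mandal and Nandy (2026). Other work on hypergraphs protects hyperedges (Zahedi Moghaddam and Nosratinia, 2025) or individual users (Ganesh et al., 2025). We know of no earlier estimation rates for $1<k<r$.

The central rate reflects a square-root gain familiar from user-level privacy (Levy et al., 2021) and node-private density estimation (Borgs et al., 2018; Chen et al., 2024). Here the protected blocks overlap and the parameter has dimension $n$. Our estimators use Lipschitz extensions (Blocki et al., 2013; Kasiviswanathan et al., 2013) and iterative recentering (Biswas et al., 2020).

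The closest work on local privacy is that of Raskhodnikova et al. (2026), on node privacy in graphs. For noninteractive protocols, they separate pure from approximate privacy, in contrast with the tabular case (Bun et al., 2019). They also separate degree-only from unrestricted protocols, and prove lower bounds for edge counting with a constant number of rounds. Our local lower bound starts from their observation that pure privacy bounds the sum of the nodes' absolute privacy losses. It does not deteriorate with the number of rounds. Our lower bound for degrees holds even with a trusted curator.

### 1.5 Notation and paper organization

Constants, including those in $\lesssim$, depend only on $r,k,M$. Unless stated otherwise, $2\le k<r$, $0<\varepsilon\le1$, and $n$ exceeds such a constant. We write $S+j=S\cup\{j\}$, $\mu(\beta)=\mathbb E_\beta d$, and $\xi_e=A_e-p_e(\beta)$. The array $A^S$ is $A$ with its entries in $\mathcal E_S$ set to zero.

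The numbers of members of $\mathcal E$ containing a given set of size $1,k,k+1,k+2$ are denoted by $N,D,D_1,D_2$. Thus
$$N\asymp n^{r-1},\qquad D\asymp n^{r-k},\qquad D_1\asymp D/n,\qquad D_2\lesssim D_1/n .$$

Section 2 states the lower bounds. Sections 3 and 4 give the local and central estimators, and Section 5 lists open questions. The proofs are in the appendices.

## 2. Privacy–Utility Trade-offs

Let $R^{\rm cen}_{\varepsilon,\delta}$, $R^{\rm deg}_{\varepsilon,\delta}$ and $R^{\rm loc}_{\varepsilon,\delta}$ denote
$$\inf_{\widehat\beta}\ \sup_{\beta\in\Theta}\ \frac1n\,\mathbb E_\beta\|\widehat\beta-\beta\|_2^2$$
over the three classes. The first is the smallest.

### 2.1 Lower bound under local differential privacy

**Theorem 2.1.** For local protocols with any number of steps,
$$R^{\rm loc}_{\varepsilon,0}\gtrsim\min\Big\{1,\ \frac1{n^{r-1}}+\frac1{\varepsilon^2n^{r+k-3}}\Big\}.$$

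Since $k<r$, every node sees part of every protected block $\mathcal E_S$. Under pure privacy, all $n$ nodes must therefore share the budget for $S$. The difficulty is that their views overlap, and that the members of $S$ see the whole block. We expand the likelihood into terms involving few outside nodes. We then charge the contribution of each member $j\in S$ to its budgets for the sets $(S\setminus\{j\})+c$, to which it does not belong.

### 2.2 Lower bounds under central differential privacy

**Theorem 2.2.** If $0\le\delta\le\varepsilon/100$, then
$$R^{\rm cen}_{\varepsilon,\delta}\gtrsim\min\Big\{1,\ \frac1{n^{r-1}}+\frac1{\varepsilon^2n^{r+k-2}}\Big\}.$$
If also $\varepsilon n^{k-1}\le1$, then $R^{\rm cen}_{\varepsilon,\delta}\gtrsim1$.

**Theorem 2.3.** If $0\le\delta\le\varepsilon/100$, then
$$R^{\rm deg}_{\varepsilon,\delta}\gtrsim\min\Big\{1,\ \frac1{n^{r-1}}+\frac1{\varepsilon^2n^{2k-2}}\Big\}.$$

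A change in $\beta$ is spread over many blocks, but changing a few blocks can produce the same degrees. A mechanism that sees only degrees cannot tell these situations apart.

## 3. Locally Private Release of Trimmed Degrees

Given approximate degrees $y\in\mathbb R^n$, define
$$\mathsf B(y)=\operatorname*{argmax}_{b\in\Theta}\Big\{\langle y,b\rangle-\sum_e\log(1+e^{b(e)})\Big\}.$$

**Lemma 3.1.** For all $y$, all $\beta\in\Theta$ and $q\in\{2,\infty\}$, we have $\|\mathsf B(y)-\beta\|_q\lesssim\|y-\mu(\beta)\|_q/N$.

**Theorem 3.1.** Let $2\le k\le r$. Suppose node $i$ publishes $d_i+Z_i$, where the $Z_i$ are independent Laplace variables of scale $rD/\varepsilon$. This release is $(\varepsilon,0)$-private at level $k$, and $\mathsf B(d+Z)$ has risk $O(n^{-(r-1)}+\varepsilon^{-2}n^{-(2k-2)})$.

This matches Theorem 2.3. When $k=r-1$, it also matches Theorem 2.1.

**Remark 3.1.** Theorem 2.1 of Mandal and Nandy (2026) states a lower bound of order $\varepsilon^{-2}n^{-(r-1)}$ under local *edge* privacy. Theorem 3.1 with $k=r$ and $\varepsilon=n^{-(r-1)/2}$ shows that this cannot hold uniformly in $\varepsilon$. The contraction inequality used there (Duchi et al., 2018) requires a likelihood-ratio bound for all pairs of inputs, whereas edge privacy supplies it only for neighbors. Up to a logarithm, their rate turns out to be the correct one for protecting *pairs*.

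To improve on raw degrees, we use the fact that a centered block sum typically has size $\sqrt D$ rather than $D$. For an array $x\in\mathbb R^{\mathcal E}$ and a family $\mathcal S$ of $k$-sets, let $x[\mathcal S]$ be the sum of $x_e$ over $e\in\bigcup_{S\in\mathcal S}\mathcal E_S$. Given prices $\lambda_S>0$, put $\lambda(\mathcal S)=\sum_{S\in\mathcal S}\lambda_S$ and define the *trimmed sum*
$$\mathsf T(x)=\min_{\mathcal S}\max_{\mathcal S'}\Big\{\sum_ex_e-x[\mathcal S\cup\mathcal S']+\lambda(\mathcal S)-\lambda(\mathcal S')\Big\}.$$

**Lemma 3.2.** If $x,x'$ agree outside $\mathcal E_S$, then $|\mathsf T(x)-\mathsf T(x')|\le2\lambda_S$. Moreover,
$$\Big|\mathsf T(x)-\sum_ex_e\Big|\le\max_{\mathcal S}\big\{|x[\mathcal S]|-\lambda(\mathcal S)\big\}.$$

**The protocol.** Let $C_0,C_1$ be large constants, $\kappa_s=C_0\sqrt{s\log n}$, and $m=\lceil r\log_2n\rceil$. Rounds $t=0,\dots,m-1$ have budget $(\varepsilon_t,\delta_t)=(\varepsilon,\delta)/(2m)$, and round $m$ has budget $(\varepsilon,\delta)/2$. Start from the center $b_0=0$ and radius $\Delta_0=M$. Round $t$ proceeds as follows.

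1. Set $\lambda=2\kappa_D+r^2\Delta_tD$ and $\lambda'=\kappa_{D_1}+r^2\Delta_tD_1$.
2. Node $i$ computes the trimmed sum $\mathsf T^i$ of the array $(A_e-p_e(b_t))\mathbf 1\{i\in e\}$. Sets containing $i$ have price $\lambda$, and all others have price $\lambda'$.
3. Node $i$ publishes $Y_i=\mu_i(b_t)+\mathsf T^i+Z_i$, with independent noise. If $\delta=0$, the noise is Laplace with scale $w_t=2(k\lambda+n\lambda')/\varepsilon_t$. Otherwise it is centered Gaussian with standard deviation
$$w_t=2\sqrt{k\lambda^2+n\lambda'^2}\,\sqrt{2\log(2/\delta_t)}\,/\varepsilon_t .$$
4. Set $b_{t+1}=\mathsf B(Y)$ and $\Delta_{t+1}=C_1(\sqrt{N\log n}+w_t\log n)/N$.

The estimator is $\widehat\beta^{\rm loc}=b_{m+1}$. The radii and noise scales are deterministic.

**Theorem 3.2.** The protocol is locally $(\varepsilon,\delta)$-private at level $k$. There is a constant $C$ such that the following hold for every $\beta\in\Theta$.

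(a) If $\delta=0$ and $\varepsilon n^{k-1}\ge C\log^2n$, then
$$\frac1n\mathbb E\|\widehat\beta^{\rm loc}-\beta\|_2^2\lesssim\frac1{n^{r-1}}+\frac{\log n}{\varepsilon^2n^{r+k-3}}.$$

(b) If $0<\delta<1$ and $\varepsilon n^{k-1}\ge C\log^2n\,\sqrt{\log(n/\delta)}$, then
$$\frac1n\mathbb E\|\widehat\beta^{\rm loc}-\beta\|_2^2\lesssim\frac1{n^{r-1}}+\frac{\log n\cdot\log(n/\delta)}{\varepsilon^2n^{r+k-2}}.$$

Direct evaluation of $\mathsf T$ takes exponential time. In the first case of interest, a semidefinite relaxation can replace it.

**Proposition 3.1.** For $r=3$ and $k=2$, a polynomial-time local protocol has the guarantees of Theorem 3.2(b).

## 4. Soft-Maximum Based Estimation under Central Differential Privacy

A curator can reach the better rate with $\delta=0$. Keep steps 1 and 4 of the protocol, with $w_t=4\lambda/\varepsilon_t$, and replace steps 2 and 3 as follows. For each $u\in\{\pm1\}^n$, let $\mathsf T^u$ be the trimmed sum of the array $u(e)(A_e-p_e(b_t))$, with all prices equal to $\lambda$. Draw $Y\in\mathbb R^n$ from the density proportional to
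$$\Big[2^{-n}\sum_{u\in\{\pm1\}^n}\exp\Big(\frac{\langle u,y-\mu(b_t)\rangle-\mathsf T^u}{\lambda}\Big)\Big]^{-\varepsilon_t/4}.\tag{1}$$
Let $\widehat\beta^{\rm cen}=b_{m+1}$.

**Theorem 4.1.** The estimator $\widehat\beta^{\rm cen}$ is $(\varepsilon,0)$-private at level $k$. If $\varepsilon n^{k-1}\ge C\log^2n$, then for every $\beta\in\Theta$,
$$\frac1n\mathbb E\|\widehat\beta^{\rm cen}-\beta\|_2^2\lesssim\frac1{n^{r-1}}+\frac{\log n}{\varepsilon^2n^{r+k-2}}.$$

Formula (1) is an exponential mechanism (McSherry and Talwar, 2007). Its score is built from robust one-dimensional statistics, as in private mean estimation (Hopkins et al., 2022). Because it averages over directions, the trimmed sums need only be accurate for a *random* $u$. We show that $Y$ is then close in total variation to the true degrees plus independent noise.

Theorems 2.2 and 4.1 also reveal an abrupt transition. The central risk is of constant order at $\varepsilon n^{k-1}=1$, and is already $O(n^{-(r-k)})$ at $\varepsilon n^{k-1}=C\log^2n$.

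## 5. Discussion and future directions

We have determined the polynomial cost of every level of protection strictly between nodes and hyperedges. For $k\le r-2$, the three classes of mechanisms have three distinct rates under pure privacy.

Several questions remain. We do not know whether the logarithmic factors are needed. The estimators of Theorems 3.2 and 4.1 are not efficient in general, and it would be useful to extend Proposition 3.1. The proof of Theorem 2.1 uses privacy against nodes that stop cooperating, so it leaves open whether nodes that rely on one another could do better. Finally, bounded parameters give dense hypergraphs. In sparse ones the blocks are smaller, and the three rates may merge.

## Appendix A. Proofs of results in Section 2

The first lemma is a form of the score attack of Cai et al. (2023).

**Lemma A.1.** Suppose a release $Y$ satisfies $\mathbb E_\beta\langle u(Y),d-\mu(\beta)\rangle\le K$ for all $\beta\in\Theta$ and all measurable $u$ with values in $[-1,1]^n$. Then every estimator based on $Y$ has maximal risk $\gtrsim\min\{1,n^2/K^2\}$.

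*Proof.* Let $\rho=\min\{M,n/(2K)\}$. Give the $\beta_i$ independent priors with density $\pi_0(t)=\rho^{-1}\cos^2(\pi t/2\rho)$ on $[-\rho,\rho]$. This density has Fisher information $\pi^2/\rho^2$. We may clip $\widehat\beta$ to $[-\rho,\rho]^n$. The score of the model is $d-\mu(\beta)$, so
$$\sum_i\partial_{\beta_i}\mathbb E_\beta(\beta_i-\widehat\beta_i)\ge n-\rho K\ge n/2 .$$
Average over the prior and integrate by parts. If $R$ is the Bayes risk, Cauchy–Schwarz gives
$$\frac n2\le\sum_i\mathbb E\Big[(\widehat\beta_i-\beta_i)\frac{\pi_0'(\beta_i)}{\pi_0(\beta_i)}\Big]\le\frac{\pi n\sqrt R}{\rho}.\qquad\square$$

Any release admits $K=n\sqrt N$. This gives the term $n^{-(r-1)}$ in all three theorems, so only the privacy terms remain.

### A.1 Proof of Theorem 2.1

By Lemma A.1, it suffices to establish its hypothesis with $K\lesssim\varepsilon n^k\sqrt{D_1}$.

**Factorization of the likelihood.** At each step, average the speaker's message distribution over all hypergraphs. This gives a data-independent rule that dominates the actual one. Use the transcript law under these rules as a reference measure. The actual transcript has density $\prod_jq_j(y\mid A)$, where $q_j$ collects the steps of node $j$ and depends only on entries containing $j$.

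If the nodes outside a set $J$ use the reference rules, the density is $\prod_{j\in J}q_j(y\mid A)$. Privacy thus gives, for almost every $y$, all $J$ and all neighbors,
$$\prod_{j\in J}q_j(y\mid A)\le e^\varepsilon\prod_{j\in J}q_j(y\mid A').$$
Any two hypergraphs are joined by a chain of neighbors. Hence each $q_j(y\mid\cdot)$ is everywhere positive or identically zero, and the second case has probability zero.

Fix such a $y$ and put $\ell_j(A)=\log q_j(y\mid A)$. Choosing $J$ according to the signs of the differences yields
$$\sum_j|\ell_j(A)-\ell_j(A')|\le2\varepsilon\quad\text{for all neighbors }A,A'.\tag{2}$$

**Notation for the posterior.** Fix $\beta$ and $u=u(y)$. Let $\nu$ be the law of $A$ given $Y=y$. For disjoint sets $Q,J$, define
$$T_Q=\sum_{e\supset Q}u(e)\xi_e,\qquad T_{Q,J}=\sum_{e\supset Q,\ e\cap J\ne\emptyset}u(e)\xi_e .$$
We must bound $\mathbb E_\nu T_\emptyset$, since $T_\emptyset=\langle u,d-\mu(\beta)\rangle$. For $|Q|=k+1$ and $j\in Q$, put
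$$V_Q=|T_Q|+\max_{J\ne\emptyset,\ J\cap Q=\emptyset}\frac{|T_{Q,J}|}{|J|},\qquad h_{j,Q}=|\ell_j(A)-\ell_j(A^Q)| .$$

Let $S$ be a $k$-set. A node $j\notin S$ has the same view of $A^S$ and $A^{S+j}$. So (2) gives, for every $A$,
$$\sum_{j\notin S}h_{j,S+j}\le2\varepsilon.\tag{3}$$

Let $\mathbb E_S$ integrate the entries in $\mathcal E_S$ under $\mathbb P_\beta$, with the other entries fixed. Put $L_S=\exp\sum_j\{\ell_j(A)-\ell_j(A^S)\}$, which lies in $[e^{-1},e]$. Then
$$\mathbb E_\nu[X\mid A^S]=\frac{\mathbb E_S[L_SX]}{\mathbb E_SL_S},\qquad\text{and hence}\qquad\mathbb E_\nu X\asymp\mathbb E_\nu\mathbb E_SX\quad\text{for }X\ge0.\tag{4}$$

**Step 1: the budget of the outside nodes.** We claim that
$$\mathbb E_S\sum_{j\notin S}h_{j,S+j}V_{S+j}\lesssim\varepsilon\sqrt{D_1}.\tag{5}$$

The sum $T_{S+j,J}$ has at most $|J|D_2$ independent centered terms, each with range at most $r$. It vanishes if $D_2=0$. Otherwise, Hoeffding's inequality bounds the probability of $|T_{S+j,J}|>z|J|$ by $2\exp\{-2z^2|J|/(r^2D_2)\}$. There are at most $n^{t+1}$ pairs $(j,J)$ with $|J|=t$. A union bound gives
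$$\mathbb E_S\max_{j,J}\frac{|T_{S+j,J}|}{|J|}\lesssim\sqrt{D_2\log n}\lesssim\sqrt{D_1}.$$
With (3), this handles the second summand of $V_{S+j}$.

For the first summand, let $s=D_1^{-1/2}$. Let $\mathbb P_\pm$ be the product laws on the entries in $\mathcal E_S$ with density proportional to $e^{\pm sT_S}$ relative to $\mathbb P_\beta$. Their marginals on $\mathcal E_{S+j}$ have density $e^{\pm sT_{S+j}}/\mathbb E_Se^{\pm sT_{S+j}}$. By Hoeffding's lemma, the denominator is at most $e^{r^2/8}$.

Among the entries in $\mathcal E_S$, the function $h_{j,S+j}$ depends only on those in $\mathcal E_{S+j}$. Since $|x|\le s^{-1}(e^{sx}+e^{-sx})$, we obtain
$$\mathbb E_S\big[h_{j,S+j}|T_{S+j}|\big]\le e^{r^2/8}\sqrt{D_1}\,\big(\mathbb E_+h_{j,S+j}+\mathbb E_-h_{j,S+j}\big).$$
The laws $\mathbb P_\pm$ do not depend on $j$. Summing over $j$ and applying (3) proves (5).

Each pair $(j,Q)$ with $j\in Q$ arises from exactly one set $S=Q\setminus\{j\}$. Therefore (4) and (5) give
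$$\Gamma:=\mathbb E_\nu\sum_{|Q|=k+1}\sum_{j\in Q}h_{j,Q}V_Q\lesssim\varepsilon n^k\sqrt{D_1}.\tag{6}$$

**Step 2: expansion of the likelihood ratio.** We claim that
$$|\mathbb E_S[L_ST_S]|\lesssim\mathbb E_S\sum_{c\notin S}\ \sum_{j\in S+c}h_{j,S+c}V_{S+c}.\tag{7}$$

Write $L_S=F\sum_{J\subset[n]\setminus S}g_J$, where
$$F(A)=\exp\sum_{j\in S}\{\ell_j(A)-\ell_j(A^S)\},\qquad g_j=e^{\ell_j(A)-\ell_j(A^S)}-1,\qquad g_J=\prod_{j\in J}g_j .$$
By (2), $F\le e^2$, and $|g_j|\le e^2h_{j,S+j}$ for $j\notin S$. Thus (3) implies the pointwise bound
$$\sum_J(|J|+1)|g_J|\le\prod_{j\notin S}(1+2|g_j|)\lesssim1.\tag{8}$$

For each $J$, split $T_S$ according to whether a hyperedge meets $J$:
$$T_S=T_{S,J}+\frac1{r-k}\sum_{c\notin S\cup J}\big(T_{S+c}-T_{S+c,J}\big).\tag{9}$$

Consider the first term of (9). For $J=\{j_1,\dots,j_t\}$, assign each hyperedge to the first member of $J$ that it contains. This gives
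$$|T_{S,J}|=\Big|\sum_{a=1}^t\big(T_{S+j_a}-T_{S+j_a,\{j_1,\dots,j_{a-1}\}}\big)\Big|\le|J|\sum_{j\in J}V_{S+j}.$$
Factoring out $|g_j|$ and using (8),
$$\sum_JF\,|g_J|\,|T_{S,J}|\lesssim\sum_{j\notin S}h_{j,S+j}V_{S+j}.$$
These are the terms of (7) with $j=c$.

Now consider a summand in the second term of (9), and put $Q=S+c$. The variable $T_Q-T_{Q,J}$ is a centered function of the entries that contain $Q$ and avoid $J$. Neither $g_J$ nor $F(A^Q)$ depends on those entries. Hence
$$\mathbb E_S\big[Fg_J(T_Q-T_{Q,J})\big]=\mathbb E_S\big[\{F(A)-F(A^Q)\}\,g_J\,(T_Q-T_{Q,J})\big].$$
We have $|F(A)-F(A^Q)|\le e^2\sum_{j\in S}h_{j,Q}$ and $|T_Q-T_{Q,J}|\le(|J|+1)V_Q$. Summing over $J$ with (8), and then over $c$, gives the terms of (7) with $j\in S$. This proves (7).

**Conclusion.** We have $\binom rkT_\emptyset=\sum_{|S|=k}T_S$, and each $Q$ contains $k+1$ sets $S$. By (4), (7) and (6),
$$|\mathbb E_\nu T_\emptyset|\lesssim\sum_S\mathbb E_\nu\big|\mathbb E_S[L_ST_S]\big|\lesssim\Gamma\lesssim\varepsilon n^k\sqrt{D_1}.$$
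Average over $y$ and apply Lemma A.1. Since $n^{2k-2}D_1\asymp n^{r+k-3}$, the theorem follows. $\square$

### A.2 Proof of Theorem 2.2

Let $W_S=\sum_{e\supset S}\xi_e$, so that $\binom{r-1}{k-1}(d_i-\mu_i(\beta))=\sum_{S\ni i}W_S$. Put $f_i(A)=\mathbb E[u_i(Y)\mid A]$. Privacy gives
$$|f_i(A)-f_i(A^S)|\le2(e^\varepsilon-1+\delta)\le4\varepsilon .$$
Since $W_S$ is centered and independent of $A^S$, we get $|\mathbb E[u_i(Y)W_S]|\le4\varepsilon\sqrt D$. Lemma A.1 with $K\asymp\varepsilon n^k\sqrt D$ proves the first claim.

Next, suppose $A,A'$ are joined by at most $3/\varepsilon$ neighbor steps. Iterating Definition 1.1 gives $\mathbb P[\mathcal M(A)\in\mathcal B]\le e^3\,\mathbb P[\mathcal M(A')\in\mathcal B]+3e^3/100$. Therefore
$$\mathbb P[\mathcal M(A)\notin\mathcal B]+\mathbb P[\mathcal M(A')\in\mathcal B]\ge e^{-3}/3\quad\text{for every }\mathcal B.\tag{10}$$

Take two points of $\{\pm M\}^n$ that differ only in coordinate $i$. Their hypergraphs can be coupled to agree outside $\mathcal E_{\{i\}}$, which is a union of at most $n^{k-1}$ blocks. If $\varepsilon n^{k-1}\le1$, then (10) bounds the testing error below. Assouad's lemma gives the second claim. $\square$

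### A.3 Proof of Theorem 2.3

Let $c_1$ be a small constant and $\theta=\min\{M,c_1D/(\varepsilon N)\}$. We may assume $\sqrt N\le c_1D/\varepsilon$, since otherwise the non-private term already gives the bound.

Match the nodes in pairs, and give each pair the parameters $(\theta,-\theta)$ or $(-\theta,\theta)$. An unmatched node gets $0$. We show that the sign of one pair $(i,j)$ cannot be tested with small error, whatever the other signs are. Assouad's lemma then gives risk $\gtrsim\theta^2$, as required.

Let $A$ follow one hypothesis. Exchanging the labels $i$ and $j$ produces $A'$, which follows the other. Its degree vector is that of $A$ with $d_i$ and $d_j$ exchanged.

Let $\mathcal R_i$ consist of the $(r-1)$-sets $R$ avoiding $i,j$ with $A_{R+i}=1$ and $A_{R+j}=0$. Define $\mathcal R_j$ symmetrically. Then $x:=d_i-d_j=|\mathcal R_i|-|\mathcal R_j|$, and
$$\mathbb E|x|\le\theta N+\sqrt N\le2c_1D/\varepsilon .$$
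By the Markov and Hoeffding inequalities, with probability at least $1/2$,
$$|x|\le8c_1D/\varepsilon\qquad\text{and}\qquad|\mathcal R_i|,|\mathcal R_j|\ge c_2N,$$
where $c_2>0$ does not depend on $c_1$.

Work on this event, and suppose $x\ge0$; the other case is symmetric. Replacing $R+i$ by $R+j$ for any $x$ members of $\mathcal R_i$ produces a hypergraph with exactly the degrees of $A'$.

We make these replacements in batches. At least $c_2N$ members of $\mathcal R_i$ always remain unused. By averaging, some $(k-1)$-set $U$ lies in at least $c_2N/n^{k-1}\ge c_3D$ of them. Replace all of these, or as many as are still needed. This changes only $\mathcal E_{U+i}$ and $\mathcal E_{U+j}$.

If $c_1\le c_3/16$, the total number of neighbor steps is at most $2+2x/(c_3D)\le3/\varepsilon$. A degree-based mechanism treats the resulting hypergraph exactly as it treats $A'$. So (10) holds for $A,A'$ on an event of probability at least $1/2$, which bounds the testing error below. $\square$

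## Appendix B. Proofs of results in Section 3

### B.1 Proofs of Lemma 3.1 and Theorem 3.1

Put $b=\mathsf B(y)$, $v=b-\beta$ and $z=y-\mu(\beta)$. By the mean value theorem, $\mu(b)-\mu(\beta)=Gv$, where $G=\sum_ec_e\mathbf 1_e\mathbf 1_e^\top$ and $c_e\asymp1$. Since
$$\sum_e\mathbf 1_e\mathbf 1_e^\top=\binom{n-2}{r-1}I+\binom{n-2}{r-2}\mathbf 1\mathbf 1^\top,$$
we have $G\succeq cNI$, and $0\le G_{ij}\lesssim N/n$ for $i\ne j$.

Moving $b_i$ toward $\beta_i$ stays in $\Theta$, so it cannot increase the objective. Hence $v_i(Gv)_i\le v_iz_i$ for each $i$. Summing gives $\|v\|_2\lesssim\|z\|_2/N$. The coordinatewise inequality then gives
$$N|v_i|\lesssim|z_i|+\frac Nn\|v\|_1\lesssim|z_i|+\frac{\|z\|_2}{\sqrt n}\le2\|z\|_\infty .$$
This proves the lemma.

Neighbors have degree vectors at $\ell_1$ distance at most $rD$, so the release in Theorem 3.1 is private. By the lemma, its risk is $\lesssim(N+D^2/\varepsilon^2)/N^2$. $\square$

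### B.2 Proof of Lemma 3.2

Let $\mathcal S$ attain the minimum for $x$. For $x'$, use the family $\mathcal S\cup\{S\}$. Against any $\mathcal S'$, the remaining entries are those left in $x$ by the pair $(\mathcal S,\mathcal S'\cup\{S\})$. The price terms exceed those of that pair by at most $2\lambda_S$. Thus $\mathsf T(x')\le\mathsf T(x)+2\lambda_S$, and symmetry gives the first claim.

For the second claim, take $\mathcal S=\emptyset$ for the upper bound and $\mathcal S'=\emptyset$ for the lower bound. $\square$

### B.3 Two auxiliary lemmas

**Lemma B.1.** For each family $\mathcal S$ of $k$-sets, let $X_{\mathcal S}$ be a sum of at most $s|\mathcal S|$ distinct variables $\xi_e$, with deterministic coefficients bounded by $r$. Put $H=\max_{\mathcal S}\{|X_{\mathcal S}|-\kappa_s|\mathcal S|\}\ge0$. If $C_0$ is large enough, then
$$\mathbb P[H>0]\le n^{-4r}\qquad\text{and}\qquad\mathbb E[e^{H/\kappa_s}-1]\le n^{-4r}.$$

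*Proof.* There are at most $n^{kt}$ families of size $t$. For $z\ge0$, Hoeffding's inequality and $(t+z)^2/t\ge t+z$ give
$$\mathbb P[H>z\kappa_s]\le\sum_{t\ge1}2n^{kt}\,n^{-2C_0^2(t+z)/r^2}\le n^{-4r}e^{-2z}.$$
Take $z=0$ for the first claim, and integrate against $e^z\,dz$ for the second. $\square$

Call a run *ideal* if every round releases exactly $Y=d+Z$, with fresh independent noise satisfying $\mathbb P[|Z_i|>zw_t]\le2e^{-z}$.

**Lemma B.2.** Suppose $w_t\lesssim\gamma(a+\Delta_tD)/\varepsilon_t$ for all $t$, where $a\ge\sqrt{D\log n}$. Suppose also that $\varepsilon n^{k-1}\ge C\gamma\log^2n$ with $C$ large. In an ideal run, with probability at least $1-n^{-r}$,
$$\|b_t-\beta\|_\infty\le\Delta_t\quad\text{for all }t\le m,\tag{11}$$
and $b_{m+1}$ has risk $\lesssim N^{-1}+\gamma^2a^2/(\varepsilon N)^2$.

*Proof.* Statement (11) follows from Lemma 3.1, Hoeffding's inequality for the degrees, the noise tails and a union bound, once $C_1$ is large.

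For $t<m$ we have $\varepsilon_t\asymp\varepsilon/\log n$. Using $D\le N$ and $N/D\asymp n^{k-1}$,
$$\Delta_{t+1}D\le C_1\sqrt{D\log n}+\frac{C_2\gamma\log^2n}{\varepsilon n^{k-1}}(a+\Delta_tD)\le(C_1+1)a+\tfrac12\Delta_tD .$$
Hence $\Delta_mD\lesssim a+2^{-m}D\lesssim a$. Since $\varepsilon_m=\varepsilon/2$, it follows that $w_m\lesssim\gamma a/\varepsilon$. Lemma 3.1 bounds the final risk by a constant times $(N+w_m^2)/N^2$. $\square$

### B.4 Proof of Theorem 3.2

**Privacy.** Fix any $b_t$. By Lemma 3.2, changing $\mathcal E_S$ moves $\mathsf T^i$ by at most $2\lambda$ if $i\in S$, and by at most $2\lambda'$ otherwise. The noise is calibrated to the resulting $\ell_1$ or $\ell_2$ sensitivity. So the messages of any set of nodes in round $t$ are $(\varepsilon_t,\delta_t)$-private for every history, by the Laplace and Gaussian mechanisms (Dwork and Roth, 2014). Adaptive composition proves local privacy.

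**Accuracy.** Let $\xi^i_e=\xi_e\mathbf 1\{i\in e\}$. For a family $\mathcal S$, let $\mathcal S_i$ consist of its members containing $i$. The sum $\xi^i[\mathcal S_i]$ has at most $D|\mathcal S_i|$ terms, and $\xi^i[\mathcal S]-\xi^i[\mathcal S_i]$ has at most $D_1|\mathcal S|$ terms. Apply Lemma B.1 to each. With probability at least $1-2n^{1-4r}$, for all $i$ and $\mathcal S$,
$$|\xi^i[\mathcal S]|\le\kappa_D|\mathcal S_i|+\kappa_{D_1}|\mathcal S|\le2\kappa_D|\mathcal S_i|+\kappa_{D_1}|\mathcal S\setminus\mathcal S_i| .$$

If $\|b_t-\beta\|_\infty\le\Delta_t$, each residual $A_e-p_e(b_t)$ differs from $\xi_e$ by at most $r\Delta_t$. The second terms of $\lambda$ and $\lambda'$ cover this difference. On the event above, Lemma 3.2 therefore gives $\mathsf T^i=d_i-\mu_i(b_t)$, so $Y=d+Z$.

By induction and (11), the actual run equals the ideal run with the same noise, except with probability $O(n^{-r})$. The loss is at most $4M^2$, so this event contributes $O(n^{-r})$ to the risk.

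Finally, apply Lemma B.2. In case (a), take $a=\sqrt{nD\log n}$ and $\gamma=1$. In case (b), take $a=\sqrt{D\log n}$ and $\gamma=\sqrt{\log(n/\delta)}$. The stated rates follow from $D/N^2\asymp n^{-(r+k-2)}$. $\square$

### B.5 Proof of Proposition 3.1

The residuals of node $i$ form a symmetric matrix $X$ with zero diagonal, indexed by the other nodes. Let $\Omega$ be the convex set of Gram matrices $\omega$ of vectors $v_0,(v_a)_{a\ne i}$ satisfying $\|v_0\|=1$ and $\langle v_0,v_a\rangle=\|v_a\|^2$. These conditions give $|\omega_{ab}|\le1$. Put $z_a=1-\omega_{aa}=\|v_0-v_a\|^2$ and $c(\omega)=\sum_az_a$. Replace $\mathsf T^i$ by
$$\min_{\omega\in\Omega}\max_{\omega'\in\Omega}\Big\{\sum_{a<b}\omega_{ab}\omega'_{ab}X_{ab}+\lambda c(\omega)-\lambda c(\omega')\Big\},\qquad\lambda=C_3(\sqrt{n\log n}+n\Delta_t).$$

Setting $v_a=0$ removes row and column $a$, stays in $\Omega$, and raises $c$ by at most $1$. The proof of Lemma 3.2 thus bounds the sensitivity to a pair $\{i,a\}$ by $2\lambda$. A pair avoiding $i$ changes one entry, so the sensitivity to it is at most $1$.

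Since $1-\omega_{ab}=z_a+z_b-\langle v_0-v_a,v_0-v_b\rangle$,
$$\Big|\sum_{a<b}(1-\omega_{ab})X_{ab}\Big|\le\big(\|X\mathbf 1\|_\infty+\|X\|_{\rm op}\big)\,c(\omega).$$
For the matrices formed from $\xi$, both norms are $O(\sqrt{n\log n})$ for all $i$, with probability at least $1-n^{-3}$. This follows from the scalar and matrix Hoeffding inequalities (Tropp, 2012). If $\|b_t-\beta\|_\infty\le\Delta_t$, centering at $b_t$ adds $O(n\Delta_t)$.

For large $C_3$, the right side is therefore at most $\lambda c(\omega)$. Either player may choose the all-ones matrix, so the value of the game is $\sum_{a<b}X_{ab}=d_i-\mu_i(b_t)$.

The inner maximum is a semidefinite program and is convex in $\omega$. The ellipsoid method computes the value within $1$ in polynomial time. This error raises each sensitivity by at most $2$, which we include when calibrating the noise. It also moves $Y_i$ by at most $1$, which is absorbed by the term $\sqrt N$ in Lemma B.2. The proof of Theorem 3.2(b) now applies, and $\mathsf B$ is itself a convex program. $\square$

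## Appendix C. Proofs of results in Section 4

### C.1 Proof of Theorem 4.1

**Privacy.** Between neighbors, every $\mathsf T^u$ changes by at most $2\lambda$. Expression (1) and its integral thus each change by a factor of at most $e^{\varepsilon_t/2}$. Round $t$ is $(\varepsilon_t,0)$-private, and composition gives the claim.

**Accuracy.** For $u\in\{\pm1\}^n$, let $\xi^u_e=u(e)\xi_e$, and define
$$H_u=\max_{\mathcal S}\big\{|\xi^u[\mathcal S]|-\kappa_D|\mathcal S|\big\},\qquad\zeta=2^{-n}\sum_u\big(e^{H_u/\kappa_D}-1\big).$$
These quantities do not depend on the round. Applying Lemma B.1 to each fixed $u$ gives $\mathbb E\zeta\le n^{-4r}$.

Condition on $A$ and on a history with $\|b_t-\beta\|_\infty\le\Delta_t$. Put $\eta_u=\langle u,d-\mu(b_t)\rangle-\mathsf T^u$. The array defining $\mathsf T^u$ differs entrywise from $\xi^u$ by at most $r^2\Delta_t$. Lemma 3.2 therefore gives $|\eta_u|\le H_u$.

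Let $q_0$ be the product density proportional to $\prod_i\cosh(z_i/\lambda)^{-\varepsilon_t/4}$. By (1), the density of $Y-d$ is proportional to $q_0(z)F(z)$, where
$$F(z)=\Big[\sum_u\pi_z(u)e^{\eta_u/\lambda}\Big]^{-\varepsilon_t/4},\qquad\pi_z(u)=\prod_i\frac{e^{u_iz_i/\lambda}}{2\cosh(z_i/\lambda)} .$$
Here $\pi_z$ is a probability distribution on $\{\pm1\}^n$.

Put $h(z)=\sum_u\pi_z(u)e^{H_u/\kappa_D}\ge1$. Since $\lambda\ge\kappa_D$, the bracket is at most $h(z)$. By Jensen's inequality it is at least $1/h(z)$. Hence $|F(z)-1|\le h(z)-1$.

The symmetry of $q_0$ gives $\int\pi_z(u)q_0(z)\,dz=2^{-n}$ for every $u$. Consequently
$$\int|F-1|\,q_0\le\zeta .$$
Normalizing $q_0F$ changes it by at most $\zeta$ in $L^1$. So the law of $Y-d$ is within $\zeta$ of $q_0$ in total variation.

Because $e^{|x|}/2\le\cosh x\le e^{|x|}$, each marginal density of $q_0$ is at most twice the Laplace density of scale $w_t=4\lambda/\varepsilon_t$. Thus $q_0$ is an admissible noise law for an ideal run. Lemma B.2 applies with $a=\sqrt{D\log n}$ and $\gamma=1$.

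Couple the actual and ideal runs round by round. By (11), they differ with probability at most $n^{-r}+(m+1)\mathbb E\zeta\lesssim n^{-r}$. Since the loss is bounded,
$$\frac1n\mathbb E\|\widehat\beta^{\rm cen}-\beta\|_2^2\lesssim\frac1N+\frac{D\log n}{\varepsilon^2N^2}\asymp\frac1{n^{r-1}}+\frac{\log n}{\varepsilon^2n^{r+k-2}}.\qquad\square$$
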